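# Strong Convergence for Pseudomonotone Equilibrium Problems and Generalized Variational Inequalities with a Weakly Closed Inner Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Postolache gave a strongly convergent algorithm for a generalized variational inequality, governed by a pair $(f,\phi)$, coupled with a pseudomonotone equilibrium problem. Their inner operator $\phi$ is weakly continuous, strongly monotone and onto. Under their assumptions on $f$ and on the bifunction, we require only that $\phi$ have a sequentially weakly closed graph. If a solution exists, our whole sequence of iterates converges in norm to a solution, without any uniqueness assumption. Inversion of $\phi$ is replaced by approximate global minimization of a penalized least squares functional, which is generally nonconvex. If $\phi$ is also onto, a variant achieves the viscosity selection of $\phi(x)$ to any prescribed positive tolerance. For deterministic methods that access $f$ by evaluation, we prove that weak closedness cannot be omitted, that the tolerance cannot be zero, and that values and preimages of $\phi$ do not suffice.

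2020 *Mathematics Subject Classification.* 47J25; 49J40; 65K15; 90C33.

*Keywords.* Pseudomonotone equilibrium problem, Generalized variational inequality, Weakly closed operator, Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. Weak continuity, weak closedness and weak lower semicontinuity are understood sequentially.

**Definition 1.1.** A bifunction $g:C\times C\to\mathbb R$ is *pseudomonotone* if $g(u,v)\ge0$ implies $g(v,u)\le0$.

The equilibrium problem for $g$ ([2]) asks for $u\in C$ with
$$g(u,v)\ge0,\quad\forall v\in C.\tag{1}$$
We write $PME(C,g)$ for its solution set.

**Definition 1.2.** Let $\phi:C\to C$, $f:C\to H$ and $\omega,\tau>0$. With $x,y$ ranging over $C$, we say that

- $\phi$ is *$\omega$-strongly monotone* if $\langle\phi(x)-\phi(y),x-y\rangle\ge\omega\|x-y\|^2$;
- $\phi$ is *weakly closed* if $x_n\rightharpoonup x$ and $\phi(x_n)\rightharpoonup u$ imply $u=\phi(x)$;
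- $f$ is *$\tau$-inverse strongly $\phi$-monotone* if $\langle f(x)-f(y),\phi(x)-\phi(y)\rangle\ge\tau\|f(x)-f(y)\|^2$;
- $f$ is *$\phi$-pseudomonotone* if $\langle f(x),\phi(y)-\phi(x)\rangle\ge0$ implies $\langle f(y),\phi(y)-\phi(x)\rangle\ge0$.

The generalized variational inequality ([12]) asks for $x\in C$ with
$$\langle f(x),\phi(y)-\phi(x)\rangle\ge0,\quad\forall y\in C.\tag{2}$$
Its solution set is $VI(C,f,\phi)$. Our problem is to find a point of
$$\Gamma=\{x\in VI(C,f,\phi):\phi(x)\in PME(C,g)\}.\tag{3}$$

Related common solution problems were studied in [9, 17]. For (3), Yao and Postolache [16, Theorem 3.4] assume that $\phi$ is weakly continuous and $\omega$-strongly monotone with $\phi(C)=C$. They take $f$ inverse strongly $\phi$-monotone, and $g$ pseudomonotone, jointly weakly continuous, and convex and subdifferentiable in its second variable. Given a $\rho$-contraction $\psi$ with $\rho<\omega$, their iterates converge in norm to the point $q^*\in\Gamma$ satisfying
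$$\langle\psi(q^*)-\phi(q^*),\phi(y)-\phi(q^*)\rangle\le0,\quad\forall y\in\Gamma.\tag{4}$$
Each iteration inverts $\phi$.

For (1) alone, the assumptions on $g$ have been relaxed considerably. Methods that accumulate half-spaces, in the spirit of shrinking projections [15], need no monotonicity if a Minty solution exists ([4]), and joint weak continuity has also been removed ([5]).

Our concern is $\phi$. In [16] it has a Lipschitz inverse, so the substitution $u=\phi(x)$ gives a problem with a convex solution set, and convergence transfers back to $x$. This fails in general: for $C=\mathbb R$, $\phi(x)=x^2$, $f(x)=x^2-1$ and $g=0$, we have $\Gamma=\{-1,1\}$. The closest tool for weakly closed operators is nonlinear Tikhonov regularization [6]. It gives norm convergent subsequences, and convergence of the whole sequence when the minimum-norm solution is unique.

We prove the following, assuming $\Gamma\ne\emptyset$.

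1. Monotonicity, injectivity and surjectivity of $\phi$ can all be dropped. Under the assumptions of [16] on $f$ and $g$, weak closedness of $\phi$ suffices for norm convergence of the whole sequence to a point of $\Gamma$ (Theorem 3.5).
2. If $\phi$ is also onto, then $f$ need only be $\phi$-pseudomonotone and continuous as a function of $\phi(x)$. The value of $\phi$ at the limit can be placed within any prescribed $\varepsilon>0$ of the value selected by (4), provided $\psi$ is a contraction relative to $\phi$. For strongly monotone $\phi$ we recover $q^*$ exactly (Theorem 3.7).
3. The weak closedness, the tolerance $\varepsilon$, and the use of more than values and preimages of $\phi$ are each unavoidable for deterministic methods that evaluate $f$. This holds even for firmly nonexpansive surjections $\phi$ (Theorem 3.8).

Both algorithms approximately solve one global minimization problem involving $\phi$ per iteration, and their memory grows. We claim no rate of convergence.

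The main device is a rule that moves the centre of a Tikhonov term until it has a unique nearest point in a nonconvex set that is revealed only gradually. Generic uniqueness of nearest points goes back to Stechkin [14], and our quadratic perturbations are those of Borwein and Preiss [3]. Allowing each perturbation to be revised finitely often is an idea from computability theory; compare [7]. The counterexamples combine resisting oracles [10] with Specker-type vectors, whose coordinates are revealed before their norms; see [11] for their use in fixed point theory.

## 2. Preliminaries

We use the following standard facts ([1]). If closed convex sets $C_n$ decrease to $D\neq\emptyset$, then $proj_{C_n}(a)\to proj_D(a)$ for every $a$. For a proper lower semicontinuous convex function $h$, the maps $\operatorname{prox}_h$ and $I-\operatorname{prox}_h$ are firmly nonexpansive. The point $y=\operatorname{prox}_{\lambda h}(r)$ is characterized by
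$$\langle r-y,v-y\rangle\le\lambda\,(h(v)-h(y)),\quad\forall v,\tag{5}$$
and it tends to $r$ as $\lambda\downarrow0$ if $h(r)<\infty$. Moreover,
$$\|r-\operatorname{prox}_{2\lambda h}(r)\|\le2\|r-\operatorname{prox}_{\lambda h}(r)\|.\tag{6}$$
Indeed, call the vectors on the left and right $b$ and $a$. Monotonicity of $\partial h$ gives $\langle2a-b,b-a\rangle\ge0$, whence $(\|b\|-\|a\|)(\|b\|-2\|a\|)\le0$.

We call a bifunction $g$ *admissible* if

- $g$ is pseudomonotone and $g(u,u)=0$ for all $u\in C$;
- each $g(u,\cdot)$ is convex and continuous on $C$;
- $u_n\to u$ implies $g(u_n,\cdot)\to g(u,\cdot)$ uniformly on bounded subsets of $C$.

Such a bifunction is jointly norm continuous. The bifunctions of [16] are admissible: a bounded sequence $\{v_n\}$ has a subsequence with $v_n\rightharpoonup v$, and along it both $g(u_n,v_n)$ and $g(u,v_n)$ tend to $g(u,v)$.

For admissible $g$ and $w,r\in C$, put
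$$J_\lambda(w,r)=\arg\min_{v\in C}\Big\{g(w,v)+\frac1{2\lambda}\|v-r\|^2\Big\}.$$
We define a set $Q_g(r)$ by a variant of the linesearch in [13]. Let $t=J_1(r,r)$. If $t=r$, put $Q_g(r)=H$. Otherwise, take the least integer $i\ge1$ such that
$$g(w,t)\le\tfrac12g(r,t),\qquad w=r+2^{-i}(t-r).$$
Then take the least integer $j\ge0$ such that $y=J_{2^{-j}}(w,r)$ satisfies $g(w,y)\ge0$, and put
$$Q_g(r)=\{v\in H:\langle r-y,v-y\rangle\le0\}.$$

**Lemma 2.1.** *Let $g$ be admissible.*

(i) *Both searches terminate, and $PME(C,g)\subset Q_g(r)$.*

(ii) *If $r_n\to\bar r$ in $C$ and $\bar r\in Q_g(r_n)$ for all $n$, then $\bar r\in PME(C,g)$.*

*Proof.* (i) Let $t\ne r$. By (5), $g(r,t)\le-\|r-t\|^2<0$, so the first search ends by continuity. Convexity gives
$$0=g(w,w)\le(1-2^{-i})g(w,r)+2^{-i}g(w,t).\tag{7}$$
Hence $g(w,r)>0$, and the second search ends because $J_\lambda(w,r)\to r$. If $v\in PME(C,g)$, then $g(w,v)\le0\le g(w,y)$, and (5) gives $v\in Q_g(r)$.

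(ii) Attach the index $n$ to the objects defining $Q_g(r_n)$, and let $\bar t=J_1(\bar r,\bar r)$. The functions $h_n=g(r_n,\cdot)+\frac12\|\cdot-r_n\|^2$ converge, uniformly on bounded subsets of $C$, to a function $h$ with $h(v)\ge h(\bar t)+\frac12\|v-\bar t\|^2$. If $\|t_n-\bar t\|\ge\delta>0$, the point $v$ of $[\bar t,t_n]$ at distance $\delta$ from $\bar t$ satisfies $h_n(v)\le h_n(\bar t)$ by convexity. This is impossible for large $n$, so $t_n\to\bar t$.

If $\bar t=\bar r$, then (5) gives the claim. Suppose that $\bar t\ne\bar r$, so that $g(\bar r,\bar t)<0$. Some $i$ passes the first test strictly at $(\bar r,\bar t)$, and hence $\{i_n\}$ is bounded. Pass to a subsequence on which $i_n$ is constant. Then $w_n\to\bar w$, and the test and (7) give
$$g(\bar w,\bar t)<0<g(\bar w,\bar r).\tag{8}$$
Also, $\|r_n-y_n\|=\operatorname{dist}(r_n,Q_g(r_n))\le\|r_n-\bar r\|\to0$.

If $j_n=0$ infinitely often, then (5) gives $g(w_n,t_n)\ge\langle r_n-y_n,t_n-y_n\rangle\to0$ along these indices, contrary to (8). Otherwise, the last rejected points $y_n'=J_{2^{1-j_n}}(w_n,r_n)$ satisfy $g(w_n,y_n')<0$ and tend to $\bar r$ by (6). This also contradicts (8). □

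The next lemma is needed only for the counterexamples.

**Lemma 2.2.** *Let $K_1,K_2,\dots\subset H$ be closed convex sets with a common point of norm at most $5$. Put*
$$K=\bigcap_kK_k,\qquad h=\sup_k2^{-k}\operatorname{dist}^2(\cdot,K_k),\qquad F=I-\operatorname{prox}_h.$$
*Then $F$ is firmly nonexpansive and $F^{-1}(0)=K$. For each $u\notin K$ there is $m$ such that every such sequence of sets beginning with $K_1,\dots,K_m$ gives the same value $F(u)$.*

*Proof.* The function $h$ is continuous and convex, with set of minimizers $K$. This gives the first assertion. Since $0\le h\le\operatorname{dist}^2(\cdot,K)$, we have $\partial h=\{0\}$ on $K$. Thus $u\notin K$ implies $p:=\operatorname{prox}_h(u)\notin K$, so $h(p)>0$.

For every sequence under consideration, the $k$th term of the supremum at $v$ is at most $2^{-k}(\|v\|+5)^2$. For large $m$, the supremum on a neighbourhood of $p$ is therefore the maximum of the first $m$ terms, whatever the later sets are. Hence the inclusion $u-p\in\partial h(p)$ is unaffected by those sets. □

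## 3. Main results

We suppose that $\Gamma\ne\emptyset$, and first work under the following conditions.

(C1): $\phi:C\to C$ is weakly closed;

(C2): $g$ is admissible;

(C3): $f:C\to H$ is $\tau$-inverse strongly $\phi$-monotone.

Our algorithms maintain a finite list $(p_1,\dots,p_l)$ of points in a Hilbert space $E$. With the list we associate the functions
$$V_k(z)=\|z\|^2+\sum_{j=1}^k2^{-j}\|z-p_j\|^2,\qquad0\le k\le l.$$

**Rule 3.1.** At iteration $n\ge1$, let a list of length $l$ and a proper function $\Phi_n:E\to[0,\infty]$ be given. Choose $z_n$ with
$$V_l(z_n)+n\Phi_n(z_n)\le\inf_E\,(V_l+n\Phi_n)+4^{-n}.\tag{9}$$
If $l=0$, or if
$$V_l(z_n)\le V_l(p_l)+4^{-l},\tag{10}$$
append $z_n$ to the list. Otherwise delete the last entry $p_l$.

Fix a sequence $\{\mu_n\}$ of positive integers in which every positive integer occurs infinitely often.

**Algorithm 3.2.** Take $E=H^3$ and the empty list. Let $\Phi_1$ be $0$ on $\{(x,\phi(x),w):x\in C,\ w\in H\}$ and $\infty$ elsewhere. Set $n=1$.

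*Step 1.* Apply Rule 3.1 to obtain $z_n=(x_n,u_n,w_n)$, where necessarily $u_n=\phi(x_n)$. Put $f_n=f(x_n)$.

*Step 2.* Choose $v_n\in\phi(C)$ with
$$\|v_n-u_n+\mu_nf_n\|^2\le\operatorname{dist}^2(u_n-\mu_nf_n,\phi(C))+1.\tag{11}$$

*Step 3.* Define
$$d_n(u,w)=\tau\|f_n-w\|^2+\langle f_n,u-u_n\rangle+\max\{0,\langle w,u_n-v_n\rangle\},\tag{12}$$
$$\Phi_{n+1}(x,u,w)=\Phi_n(x,u,w)+\operatorname{dist}(u,Q_g(u_n))+\max\{0,d_n(u,w)\}.$$

*Step 4.* Increase $n$ by one and go to Step 1.

**Remark 3.3.** (i) Every weakly continuous $\phi$ satisfies (C1). Examples are continuous self-maps of $C$ in finite dimensions and bounded linear operators on $C=H$.

(ii) The data $f$ and $g$ enter (9) and (11) only through finitely many vectors already computed. Both subproblems are convex if $\phi$ is affine, but not in general.

(iii) Nearest points to a fixed centre need not converge for nonconvex sets. The sets $\{z\in\mathbb R:|z-(-\frac12)^n|\ge4-3\cdot2^{-n}\}$ decrease, and their points nearest to $0$ accumulate at both $-4$ and $4$. The list prevents such oscillation.

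**Proposition 3.4.** *Let $\Phi_n:E\to[0,\infty]$, $n\ge n_0\ge1$, be weakly lower semicontinuous, with $\Phi_n\le\Phi_{n+1}$ and $X:=\bigcap_n\Phi_n^{-1}(0)\ne\emptyset$. If Rule 3.1 is applied for $n\ge n_0$, starting from the empty list, then $\{z_n\}$ converges in norm to a point of $X$.*

*Proof.* Let $l_n$ be the length of the list at the start of iteration $n$. By (9), with the list then in use,
$$V_{l_n}(z_n)+n\Phi_n(z_n)\le V_{l_n}(z)+4^{-n},\quad\forall z\in X.\tag{13}$$

*Boundedness.* For any list that occurs, put $m_k=V_k(p_k)=V_{k-1}(p_k)$. By (10),
$$m_{k+1}\le m_k+4^{-k}.\tag{14}$$
Fix $z^\circ\in X$. By (13), $m_1\le\|z^\circ\|^2+1$. Therefore $\|p_k\|^2\le m_k\le\|z^\circ\|^2+2$ for all entries of all lists. Now (13) shows that $\{z_n\}$ is bounded and $\Phi_n(z_n)\to0$. Since $\Phi_j(z_n)\le\Phi_n(z_n)$ for $j\le n$, every weak cluster point of $\{z_n\}$ lies in $X$.

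*Compactness.* Write
$$V_{l_n}(z)=(2-2^{-l_n})\|z-a_n\|^2+\text{const},\qquad a_n=\frac{\sum_{j\le l_n}2^{-j}p_j}{2-2^{-l_n}}.$$
We claim the following.

(∗) If $a_n\to a$ along a subsequence, then along a further subsequence $z_n$ converges in norm to a point of $X$ nearest to $a$.

Indeed, (13) gives $\limsup\|z_n-a\|\le\operatorname{dist}(a,X)$ along the subsequence. Extract $z_n\rightharpoonup z$. Since $z\in X$, weak lower semicontinuity of the norm gives $\|z_n-a\|\to\|z-a\|=\operatorname{dist}(a,X)$. Hence $z_n\to z$.

*The lengths tend to infinity.* Suppose that $k=\liminf l_n<\infty$. From some iteration on, $l_n\ge k$, so $p_1,\dots,p_k$ and $V_k$ no longer change. There are infinitely many later $n$ with $l_n=k$. At each of them, $z_n$ is appended as $p_{k+1}$, and it is subsequently deleted.

The point $a_n$ is the same at all these indices. By (∗), a subsequence of these $z_n$ converges to some $z\in X$. We can thus choose one such $n$ with
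$$V_k(z)+2^{-k-1}\|z-z_n\|^2+4^{-n}\le V_k(z_n)+4^{-k-1}.$$
Let $n'>n$ be the iteration at which this entry is deleted. The list is then $(p_1,\dots,p_k,z_n)$, and (13) yields
$$V_{k+1}(z_{n'})\le V_{k+1}(z)+4^{-n'}\le V_{k+1}(z_n)+4^{-k-1}.$$
So (10) holds at iteration $n'$ and nothing is deleted, a contradiction. Hence $l_n\to\infty$.

*Convergence.* It follows that the $k$th entry has a final value $\bar p_k=z_{n_k}$, appended at an iteration $n_k\ge k$. Define $\bar V_k$ and $\bar m_k$ from these final values. Since all entries are uniformly bounded,
$$a_n\to\bar a:=\tfrac12\sum_{j\ge1}2^{-j}\bar p_j,$$
and $\bar V_k$ increases, uniformly on bounded sets, to $\bar V=2\|\cdot-\bar a\|^2+\text{const}$. By (∗), $\{z_n\}$ is relatively compact and each of its cluster points minimizes $\bar V$ on $X$. It remains to show that this minimizer is unique.

Along a convergent subsequence of $\{\bar p_j\}$ we have $\bar m_j\to\min_X\bar V$. Thus (14) gives
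$$\min_X\bar V\le\bar m_k+2\cdot4^{-k},\quad\forall k\ge1.$$
Let $z$ be any minimizer. By (13) at iteration $n_k$, we have $\bar V_{k-1}(z)\ge\bar m_k-4^{-k}$. Consequently,
$$2^{-k}\|z-\bar p_k\|^2\le\bar V(z)-\bar V_{k-1}(z)\le3\cdot4^{-k}.$$
So $z=\lim_k\bar p_k$, which proves uniqueness. □

**Theorem 3.5.** *Assume* (C1)–(C3) *and $\Gamma\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.2 converges in norm to a point $\bar x\in\Gamma$. Moreover, $\phi(x_n)\to\phi(\bar x)$ and $f(x_n)\to f(\bar x)$.*

*Proof.* By (C1), $\Phi_1$ is weakly lower semicontinuous. The terms added in Step 3 are nonnegative, convex and continuous. Hence $\{\Phi_n\}$ is a nondecreasing sequence of proper weakly lower semicontinuous functions.

Let $q\in\Gamma$, $u=\phi(q)$ and $w=f(q)$. By (C3) and (2), for every $v\in\phi(C)$,
$$\tau\|f_n-w\|^2+\langle f_n,u-u_n\rangle\le\langle w,u-u_n\rangle\le\langle w,v-u_n\rangle.$$
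The choices $v=u_n$ and $v=v_n$ give $d_n(u,w)\le0$. Lemma 2.1(i) gives $u\in Q_g(u_n)$. Thus all $\Phi_n$ vanish at $(q,u,w)$.

By Proposition 3.4, $z_n\to(\bar x,\bar u,\bar w)$, where $\bar x\in C$ and
$$\bar u=\phi(\bar x),\qquad\bar u\in Q_g(u_n),\qquad d_n(\bar u,\bar w)\le0\quad\text{for all }n.$$
Lemma 2.1(ii) shows that $\bar u\in PME(C,g)$. By (C3), $\|f_n-f(\bar x)\|\le\tau^{-1}\|u_n-\bar u\|\to0$.

At $(\bar u,\bar w)$, the middle term of (12) tends to zero and the other two are nonnegative. Therefore
$$\bar w=f(\bar x),\qquad\liminf_{n\to\infty}\langle\bar w,v_n-u_n\rangle\ge0.\tag{15}$$
Fix $v\in\phi(C)$ and a positive integer $\mu$. For the indices with $\mu_n=\mu$, (11) gives
$$2\mu\langle f_n,v_n-u_n\rangle+\|v_n-u_n\|^2\le2\mu\langle f_n,v-u_n\rangle+\|v-u_n\|^2+1.$$
In particular, $v_n$ is bounded along these indices. Passing to the limit along them and using (15), we get
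$$0\le2\mu\langle f(\bar x),v-\phi(\bar x)\rangle+\|v-\phi(\bar x)\|^2+1.$$
Dividing by $\mu$ and letting $\mu\to\infty$ proves that $\bar x\in VI(C,f,\phi)$. □

We turn to the selection (4). Keep (C1) and (C2), and replace (C3) by the following conditions.

(C4): $\phi(C)=C$, $f$ is $\phi$-pseudomonotone, and $\phi(x_n)\to\phi(x)$ implies $f(x_n)\to f(x)$;

(C5): $\psi:C\to H$ satisfies $\|\psi(x)-\psi(y)\|\le\kappa\|\phi(x)-\phi(y)\|$ for some $\kappa\in[0,1)$.

The hypotheses of [16] imply both, with $\kappa=\rho/\omega$.

The formulas $F(\phi(x))=f(x)$ and $\Psi(\phi(x))=\psi(x)$ define a continuous map $F$ and a $\kappa$-contraction $\Psi$ on $C$. They are evaluated using any preimage under $\phi$. The bifunction $g'(u,v)=\langle F(u),v-u\rangle$ is admissible, and
$$\Gamma=\phi^{-1}(S),\qquad S=PME(C,g)\cap PME(C,g').$$
Write $Q(r)=Q_g(r)\cap Q_{g'}(r)$. Steps 2 and 3 below form a viscosity shrinking projection scheme of the kind studied in [8].

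**Algorithm 3.6.** Choose $\varepsilon>0$ and $y_1\in C$. Take $E=H^2$, the empty list, $C_1=C$ and $c=v_1=\phi(y_1)$. Set $n=1$.

*Step 1.* Obtain $z_n=(x_n,u_n)$ from Rule 3.1, where $\Phi_n=\infty$ off the graph of $\phi$ and, on the graph,
$$\Phi_n(x,u)=\operatorname{dist}(u,C_n)+\max\{0,\|u-c\|-\varepsilon/2\}.$$

*Step 2.* Put $C_{n+1}=C_n\cap Q(u_n)\cap Q(v_n)$.

*Step 3.* Put $v_{n+1}=proj_{C_{n+1}}(\psi(y_n))$ and choose $y_{n+1}\in\phi^{-1}(v_{n+1})$.

*Step 4.* If $\|v_{n+1}-c\|>\varepsilon/2$, set $c=v_{n+1}$ and empty the list. Increase $n$ by one and go to Step 1.

**Theorem 3.7.** *Assume* (C1), (C2), (C4), (C5) *and $\Gamma\ne\emptyset$. Then the solutions of* (4) *in $\Gamma$ form a single fibre $\phi^{-1}(u^*)$, and Algorithm 3.6 has the following properties.*

(i) *$\phi(y_n)\to u^*$. If $\phi$ is strongly monotone, then $y_n$ converges in norm to the unique solution $q^*$ of* (4).

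(ii) *$x_n$ converges in norm to a point $\bar x\in\Gamma$ with $\|\phi(\bar x)-u^*\|\le\varepsilon$.*

*Proof.* By Lemma 2.1(i), the closed convex set $D=\bigcap_nC_n$ contains $S$. Let $u^*\in D$ be the fixed point of the contraction $proj_D\circ\Psi$. Then
$$\|v_{n+1}-u^*\|\le\kappa\|v_n-u^*\|+\|proj_{C_{n+1}}(\Psi(u^*))-proj_D(\Psi(u^*))\|.$$
The last term tends to zero, so $v_n\to u^*$. Since $u^*\in Q(v_n)$ for all $n$, Lemma 2.1(ii) gives $u^*\in S$.

By the definition of $u^*$, we have $\langle\Psi(u^*)-u^*,v-u^*\rangle\le0$ for all $v\in S$. If $u'\in S$ has the same property, adding the two inequalities gives $\|u^*-u'\|^2\le\kappa\|u^*-u'\|^2$, so $u'=u^*$. This identifies the solutions of (4). For strongly monotone $\phi$ we have $\omega\|y_n-q^*\|\le\|v_n-u^*\|$, which completes (i).

Since $\{v_n\}$ is Cauchy, $c$ changes only finitely often. Its final value satisfies $\|u^*-c\|\le\varepsilon/2$. From the iteration at which this value is set, the functions $\Phi_n$ are nondecreasing and weakly lower semicontinuous, and they vanish at $(q,u^*)$ for every $q\in\phi^{-1}(u^*)$.

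Proposition 3.4 gives $(x_n,u_n)\to(\bar x,\phi(\bar x))$ with $\phi(\bar x)\in D$ and $\|\phi(\bar x)-c\|\le\varepsilon/2$. As $D\subset Q(u_n)$, Lemma 2.1(ii) gives $\phi(\bar x)\in S$. This proves (ii). □

Finally, we show that the remaining restrictions are necessary. Let $C=H$, $g=0$ and $\psi=0$. Call $(\phi,F)$ a *test pair* if both maps are firmly nonexpansive, $\phi$ is onto, and $F$ has a zero. With $f=F\circ\phi$, conditions (C2)–(C5) hold and $\Gamma=\phi^{-1}(F^{-1}(0))\ne\emptyset$.

A *method* is any deterministic rule that outputs $x_1,x_2,\dots$ and makes finitely many oracle calls before each output. Calls and outputs may depend arbitrarily on earlier answers. The method learns about $F$ only by requesting values $F(u)$.

**Theorem 3.8.**

(a) *There is a firmly nonexpansive surjection $\phi$ of $\ell^2$ such that no method, even with complete knowledge of $\phi$, converges weakly to a point of $\Gamma$ for every test pair $(\phi,F)$.*

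(b) *There is a firmly nonexpansive surjection $\phi$ of $\mathbb R^3$ such that no method, even with complete knowledge of $\phi$, converges to a solution of* (4) *in $\Gamma$ for every test pair $(\phi,F)$.*

(c) *No method that accesses $\phi$ only by requesting values $\phi(x)$ and entire fibres $\phi^{-1}(u)$ converges weakly to a point of $\Gamma$ for every test pair on $\ell^2$ with weakly continuous $\phi$.*

*Proof.* The instances are indexed by finite or infinite sets $A=\{k_1<k_2<\cdots\}$ of positive integers. In each case we specify a Hilbert space $Y$, a continuous convex function $N$ on $Y$, and closed convex sets $L_k(A)\subset Y$. These sets have a common point of norm at most $4$, and $L_k(A)$ depends only on $A\cap[1,k]$. The function $N$ depends on $A$ only in (c).

On $H=Y\times\mathbb R$ put $\phi(y,s)=(\operatorname{prox}_N(y),s)$, a firmly nonexpansive surjection. For $t\in[0,1]$, let $I_k(t)=2^{-k}[\lfloor2^kt\rfloor,\lfloor2^kt\rfloor+1]$. Define $F$ by Lemma 2.2 with $K_k=L_k(A)\times I_k(t)$. Then
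$$\Gamma=\Big\{(y+\eta,t):y\in\bigcap_kL_k(A),\ \eta\in\partial N(y)\Big\}.$$
For finite $A$ there will be exactly one permitted limit, denoted by $q_A$. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$.

*Data for* (a). Take $Y=\ell^2\times\ell^2$, $N(y,y')=\max\{\|y\|,\|y'\|\}$ and
$$y_A=e_0+\sum_{j\text{ even}}\sqrt{3\cdot2^{-j}}\,e_{k_j},\qquad y'_A=\sum_{j\text{ odd}}\sqrt{3\cdot2^{-j}}\,e_{k_j}.$$
Let $L_k(A)$ consist of the pairs that agree with $(y_A,y_A')$ in coordinates $0,\dots,k$. For finite $A$,
$$\|y_A\|^2-\|y_A'\|^2=(-\tfrac12)^{|A|},\qquad\|y_A\|^2\le2.$$
Thus the $e_0$-coordinate of the first component of $q_A$ is at least $1+2^{-1/2}$ for even $|A|$, and equals $1$ for odd $|A|$.

*Data for* (b). Take $Y=\mathbb R^2$ and $N(y)=|y_2|$. For $j\ge0$, put $c_j=4-3\cdot2^{-j}$, $s_j=(-\frac12)^j$ and
$$M_j=\{y:y_1\ge c_j+|y_2-s_j|\}.$$
These sets contain $(4,0)$, and they decrease because $c_{j+1}-c_j=|s_{j+1}-s_j|$. Since $|s_j|\le c_j$, the point of least norm in $M_j$ is $(c_j,s_j)$. Let $L_k(A)=M_{|A\cap[1,k]|}$. If $|A|=j$, then (4) forces $\phi(q_A)=(c_j,s_j,t)$. The second coordinate of $q_A$ is therefore $s_j+(-1)^j$.

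*Data for* (c). Take $Y=\ell^2$ and $y_A=e_0+\sum_j2^{-j}e_{k_j}$. Let $L_k(A)$ consist of the vectors that agree with $y_A$ in coordinates $0,\dots,k$. Fix a smooth function $\beta$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and put
$$\sigma(y)=y_0+5\sum_j(-\tfrac14)^j\beta(2^jy_{k_j}).$$
Its gradient is Lipschitz with constant $\Lambda=5\|\beta''\|_\infty$. Hence $N=|\sigma|+\frac\Lambda2\|\cdot\|^2$ is the maximum of two differentiable convex functions, and
$$\phi^{-1}(y,s)=\big((1+\Lambda)y+\operatorname{Sign}(\sigma(y))\nabla\sigma(y)\big)\times\{s\},\tag{16}$$
where $\operatorname{Sign}(0)=[-1,1]$.

The series for $\sigma$ and $\nabla\sigma$ converge uniformly, so both maps are weak-to-norm continuous. By (16), $\phi$ is weakly closed. Being nonexpansive, it is then weakly continuous. For finite $A$ we have $\sigma(y_A)=(-\frac14)^{|A|}$, so the $e_0$-coordinate of $q_A$ is $1+\Lambda+(-1)^{|A|}$.

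In all three cases we have found a coordinate functional $\pi$ and numbers $\alpha<\alpha'$ such that, for finite $A$,
$$\pi(q_A)>\alpha'\ \text{ if }|A|\text{ is even},\qquad\pi(q_A)<\alpha\ \text{ if }|A|\text{ is odd}.\tag{17}$$
Suppose that a method with the stated convergence property exists.

*Choice of $t$.* There are only countably many initial segments $(K_1,\dots,K_m)$. By Lemma 2.2, any given call to $F$ has only countably many possible answers, including $0$, as $t$ and the finite set $A$ vary. The same holds for calls to $\phi$ and $\phi^{-1}$, which do not depend on $t$. By induction on the number of calls, only countably many points are queried over all these instances. Fix $t\in[0,1]$ different from the last coordinate of each of them. Then, for finite $A$, the method never queries a zero of $F$.

*Choice of $A$.* Start with $A_0=\emptyset$. Suppose that $A_j$ has been chosen with $j$ elements, and run the method on this instance. By (17), there is an index $n_j$, larger than the previously chosen ones, with $\pi(x_{n_j})>\alpha'$ if $j$ is even and $\pi(x_{n_j})<\alpha$ if $j$ is odd.

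Consider the finitely many calls made before this output. Choose $k_{j+1}$ larger than all elements of $A_j$ and all integers $m$ that Lemma 2.2 assigns to the calls to $F$. In (c), also require $2^{j+1}y_{k_{j+1}}<\frac12$ for every $(y,s)$ that has appeared as a value of $\phi$ or an argument of $\phi^{-1}$. This is possible because the coordinates of a vector in $\ell^2$ tend to zero. Put $A_{j+1}=A_j\cup\{k_{j+1}\}$.

By Lemma 2.2 and (16), the new element changes none of these answers. All later choices therefore respect the same calls. It follows that the run on $A=\bigcup_jA_j$ agrees with the run on $A_j$ up to the output $x_{n_j}$, for every $j$. On the test pair associated with $A$, the sequence $\{\pi(x_n)\}$ thus diverges, a contradiction. □
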